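# A short complexity analysis of a full Nesterov–Todd step IIPM for semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In [Bull. Iranian Math. Soc. 37 (2011) 269–286], Mansouri and Zangiabadi stated the iteration bound $16n\log(M/\varepsilon)$ for an infeasible interior-point algorithm with full Nesterov–Todd steps. Here $M$ is the largest of the initial duality gap and residual norms, and the starting point is assumed to dominate an optimal pair with zero duality gap. We give a short, self-contained analysis of the same algorithm, with the same parameters and assumption. It shows that each main iteration needs at most one centering step, rather than three, and that $8n\log(M/\varepsilon)+5\sqrt n$ iterations suffice for all $0<\varepsilon<M$. The stated bound follows whenever $\log(M/\varepsilon)\ge 5/(8\sqrt n)$, in particular for $\varepsilon\le M/2$. An example shows that a restriction of this order is necessary.

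## 1. Introduction

Background on interior-point methods can be found in the books of Roos et al. [12] and de Klerk [1]. Infeasible interior-point methods (IIPMs) with full Newton steps were introduced for linear optimization (LO) by Roos [10], and carried over to semidefinite optimization (SDO) by Mansouri and Roos [6]. Mansouri and Zangiabadi [7] then proposed a variant with a simpler feasibility step, whose LO form appears in [5]. That variant is the subject of this note.

The problems to be solved are

$$
\begin{aligned}
(P)\qquad &\min\ \{C\bullet X:\ A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\},\\
(D)\qquad &\max\ \Big\{b^Ty:\ \sum_{i=1}^m y_iA_i+S=C,\ S\succeq0\Big\},
\end{aligned}
$$

where $C$ and the $A_i$ are symmetric $n\times n$ matrices and the $A_i$ are linearly independent. As in [7], we assume that $\zeta>0$ is such that some optimal solution $(X^*,y^*,S^*)$ satisfies

$$X^*\bullet S^*=0,\qquad X^*+S^*\preceq\zeta I. \tag{1.1}$$

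The residuals of a triple $(X,y,S)$ are $r_b=(b_i-A_i\bullet X)_{i=1}^m$ and $R_c=C-\sum_i y_iA_i-S$. The triple is an *$\varepsilon$-solution* if $X,S\succeq0$ and $\max\{X\bullet S,\|r_b\|,\|R_c\|\}\le\varepsilon$. The starting point is $(\zeta I,0,\zeta I)$. We denote its residuals by $r_b^0$ and $R_c^0$, and put

$$M=\max\{n\zeta^2,\ \|r_b^0\|,\ \|R_c^0\|\}.$$

For $0<\nu\le1$, we call a triple *strictly $\nu$-feasible* if $X,S\succ0$ and

$$r_b=\nu r_b^0,\qquad R_c=\nu R_c^0. \tag{1.2}$$

The barrier parameter belonging to $\nu$ is always $\mu=\nu\zeta^2$.

For $X,S\succ0$, the Nesterov–Todd (NT) scaling matrix $P=X^{1/2}(X^{1/2}SX^{1/2})^{-1/2}X^{1/2}$ satisfies $PSP=X$. With $D=P^{1/2}$, the scaled iterate and the proximity measure are

$$V=\frac{D^{-1}XD^{-1}}{\sqrt\mu}=\frac{DSD}{\sqrt\mu},\qquad \delta(X,S;\mu)=\frac12\|V^{-1}-V\|. \tag{1.3}$$

The matrix $V^2$ is similar to $XS/\mu$, so $\delta$ depends only on the eigenvalues of $XS/\mu$.

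The algorithm of [7] uses two kinds of steps. The *feasibility step* solves

$$
\begin{aligned}
A_i\bullet\Delta^fX&=\theta\nu(r_b^0)_i,\quad i=1,\dots,m,\\
\textstyle\sum_i\Delta^fy_iA_i+\Delta^fS&=\theta\nu R_c^0,\\
\Delta^fX+P\Delta^fSP&=0.
\end{aligned}\tag{1.4}
$$

After this step, (1.2) holds with $(1-\theta)\nu$ in place of $\nu$. The *centering step* preserves (1.2) and solves

$$
\begin{aligned}
A_i\bullet\Delta X&=0,\quad i=1,\dots,m,\\
\textstyle\sum_i\Delta y_iA_i+\Delta S&=0,\\
\Delta X+P\Delta SP&=\mu S^{-1}-X.
\end{aligned}\tag{1.5}
$$

Throughout, the parameters have the values chosen in [7]:

$$\theta=\frac1{4n},\qquad \tau=\frac18. \tag{1.6}$$

The algorithm is shown in Figure 1. A pass through its outer loop is a *main iteration*, and each step of either kind is an *inner iteration*.

```
Input: accuracy ε > 0; bound ζ > 0; θ and τ as in (1.6).
begin
  (X, y, S) := (ζI, 0, ζI);  ν := 1;  μ := ζ²;
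  while max{X•S, ‖r_b‖, ‖R_c‖} > ε do
    add the solution of (1.4) to (X, y, S);
    ν := (1 − θ)ν;  μ := (1 − θ)μ;
    while δ(X, S; μ) > τ do
      add the solution of (1.5) to (X, y, S);
    end
  end
end
```

**Figure 1.** The algorithm of [7].

The main result of [7] bounds the number of inner iterations by $16n\log(M/\varepsilon)$. The argument given there imports a positivity criterion and several norm and trace estimates from [6], and the quadratic convergence of the centering step from [1]. It also needs repair in two places. Its condition (2.13), $\|V^2+(D_X^f)^2\|\le1$ with $D_X^f$ the scaled feasibility direction, fails at the starting point $V=I$ when $n\ge2$. In addition, it assumes $X\bullet S=n\mu$ after every main iteration, although the centering loop may be skipped.

Simplified analyses of related methods were given by Zhang et al. [13] and Kheirfam [2]. Roos [11] obtained an LO method without centering steps, and such methods now exist for SDO [8] and symmetric cones [3]. The methods without centering use directions other than (1.4), so their bounds do not apply to Figure 1.

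Our aim is a direct analysis of Figure 1 that uses only elementary linear algebra. It rests on two observations.

* After scaling, both kinds of steps lead to a pair of the form $(W+Z,\,W-Z)$. One lemma therefore handles both, and positive definiteness follows without the usual continuity argument in the step length.
* The feasibility direction can be written explicitly using two orthogonal projections. A balanced form of this formula, (2.5) below, halves the leading term of the standard estimate. As a result one centering step suffices.

The other ingredients are known ideas, which we prove where they are needed. The use of the sum and difference of the scaled directions, and the removal of a skew-symmetric part, come from the analysis of feasible methods [1, 12]. Comparing the iterate with a convex combination of the starting point and an optimal solution is standard for IIPMs [4, 9, 10].

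Section 2 analyzes the two steps, Section 3 counts the iterations, and Section 4 contains some final comments.

**Notations.** $\mathbf S^n$ is the space of real symmetric $n\times n$ matrices, and $\succeq$ is the Löwner order. We write $A\bullet B=\operatorname{Tr}(A^TB)$. The symbol $\|\cdot\|$ denotes the Frobenius norm of a matrix or the Euclidean norm of a vector, and $\log$ is the natural logarithm. We freely use that $\|A\|\le\operatorname{Tr}A$ and $A\bullet B\ge\lambda_{\min}(A)\operatorname{Tr}B\ge0$ for $A,B\succeq0$.

## 2. Analysis of the Feasibility and Centering Steps

Fix a strictly $\nu$-feasible triple $(X,y,S)$. We scale primal matrices by $U\mapsto D^{-1}UD^{-1}/\sqrt\mu$ and dual matrices by $U\mapsto DUD/\sqrt\mu$. These maps preserve the Löwner order, send $X$ and $S$ to $V$, and divide primal-dual inner products by $\mu$. Put

$$\mathcal L=\{U\in\mathbf S^n:\ (DA_iD)\bullet U=0,\ i=1,\dots,m\},$$

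and let $\Pi$ and $\Pi^\perp$ be the orthogonal projections onto $\mathcal L$ and $\mathcal L^\perp=\operatorname{span}\{DA_iD\}$.

We denote the scaled directions of (1.4) by $D_X^f,D_S^f$ and those of (1.5) by $D_X,D_S$. Each system prescribes the $\mathcal L^\perp$-component of the primal direction, the $\mathcal L$-component of the dual direction, and the sum of the two directions. Hence each system has exactly one solution.

**Lemma 2.1.** *Let $X^+$ and $S^+$ have the scaled forms $W+Z$ and $W-Z$, where $W,Z\in\mathbf S^n$, $W\succeq wI$ and $\|Z\|<w$. Then $X^+,S^+\succ0$ and, for every $t>0$,*

$$\delta(X^+,S^+;t\mu)^2\le\frac{\|W^2-Z^2-tI\|^2}{4t\,(w^2-\|Z\|^2)}.$$

*Proof.* We have $W\pm Z\succeq(w-\|Z\|)I\succ0$, which proves the first claim. The matrix $X^+S^+/\mu$ is similar to

$$(W+Z)(W-Z)=H+K,$$

where $H=W^2-Z^2$ is symmetric and $K=ZW-WZ$ is skew-symmetric. As a product of two positive definite matrices, it has real eigenvalues $\lambda_1,\dots,\lambda_n$. A real unit eigenvector $u$ for $\lambda_i$ gives $\lambda_i=u^THu\ge w^2-\|Z\|^2$. Moreover,

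$$\sum_i(\lambda_i-t)^2=\operatorname{Tr}\big((H-tI+K)^2\big)=\|H-tI\|^2-\|K\|^2\le\|H-tI\|^2.$$

By (1.3), $\delta(X^+,S^+;t\mu)^2=\sum_i(\lambda_i-t)^2/(4t\lambda_i)$, and the bound follows. ∎

### 2.1. The centering step

Lemma 2.1 gives a short proof of the known quadratic convergence of the NT step (cf. [1]).

**Lemma 2.2.** *If $\delta=\delta(X,S;\mu)<1$, then the centering step produces $X^+,S^+\succ0$ with $X^+\bullet S^+=n\mu$ and*

$$\delta(X^+,S^+;\mu)^2\le\frac{\delta^4}{2(1-\delta^2)}.$$

*For $n=1$, the left-hand side is zero.*

*Proof.* By (1.5), $D_X\in\mathcal L$, $D_S\in\mathcal L^\perp$ and $D_X+D_S=V^{-1}-V$. Put

$$R=\tfrac12(D_X+D_S),\qquad Z=\tfrac12(D_X-D_S),\qquad W=V+R=\tfrac12(V^{-1}+V).$$

The new scaled iterates are $W\pm Z$. Orthogonality gives $\|Z\|=\|R\|=\delta$. Also $W^2=I+R^2$, so $W\succeq I$ and $X^+\bullet S^+=\mu\operatorname{Tr}(W^2-Z^2)=n\mu$. Since $R^2\bullet Z^2\ge0$,

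$$\|W^2-Z^2-I\|^2=\|R^2-Z^2\|^2\le\|R^2\|^2+\|Z^2\|^2\le2\delta^4.$$

For $n=1$ we even have $R^2=Z^2$. Now apply Lemma 2.1 with $w=t=1$. ∎

### 2.2. The length of the feasibility step

By (1.4), $D_S^f=-D_X^f$, so only one direction has to be estimated. The next lemma may be compared with the LO estimate $\theta(n+\|v\|^2)/\min(v)$ of Roos [11].

**Lemma 2.3.** *If (1.1) holds, then*

$$\|D_X^f\|\le\frac\theta2\left(\frac{n+\|V\|^2}{\lambda_{\min}(V)}+\|V\|\right).$$

*Proof.* Let

$$(\bar X,\bar y,\bar S)=(1-\nu)(X^*,y^*,S^*)+\nu(\zeta I,0,\zeta I).$$

By (1.1), $X^*\preceq\bar X$, $S^*\preceq\bar S$ and

$$\bar X\bullet\bar S=\nu^2\zeta^2n+\nu(1-\nu)\zeta\operatorname{Tr}(X^*+S^*)\le n\nu\zeta^2=n\mu.$$

Thus the scaled forms $F,F^*,G,G^*$ of $\bar X,X^*,\bar S,S^*$ satisfy

$$0\preceq F^*\preceq F,\qquad 0\preceq G^*\preceq G,\qquad F\bullet G\le n. \tag{2.1}$$

Both $(X,y,S)$ and $(\bar X,\bar y,\bar S)$ satisfy (1.2), so

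$$V-F\in\mathcal L,\qquad V-G\in\mathcal L^\perp. \tag{2.2}$$

Expanding $(V-F)\bullet(V-G)=0$ yields

$$\lambda_{\min}(V)\operatorname{Tr}(F+G)\le V\bullet(F+G)=F\bullet G+\|V\|^2\le n+\|V\|^2. \tag{2.3}$$

The triple $\theta(X^*-\bar X,\,y^*-\bar y,\,S^*-\bar S)$ satisfies the first two equations of (1.4). Therefore

$$\Pi^\perp D_X^f=\theta\,\Pi^\perp(F^*-F),\qquad \Pi D_X^f=-\Pi D_S^f=-\theta\,\Pi(G^*-G). \tag{2.4}$$

By (2.2), $\Pi^\perp F=\Pi^\perp V$ and $\Pi G=\Pi V$. Adding the equations in (2.4) thus gives

$$\frac2\theta D_X^f=\Pi^\perp(2F^*-F)-\Pi(2G^*-G)+(\Pi-\Pi^\perp)V. \tag{2.5}$$

The last term has norm $\|V\|$. By (2.1),

$$\|2F^*-F\|\le\|F^*\|+\|F-F^*\|\le\operatorname{Tr}F,$$

and likewise $\|2G^*-G\|\le\operatorname{Tr}G$. Hence $\frac2\theta\|D_X^f\|\le\operatorname{Tr}(F+G)+\|V\|$, and (2.3) finishes the proof. ∎

### 2.3. One main iteration

**Lemma 2.4.** *Assume (1.1), and let a main iteration start at a strictly $\nu$-feasible triple with $\delta(X,S;\mu)\le\frac18$. Then it performs at most one centering step, and it ends at a triple with the same two properties for the updated $\nu$ and $\mu$.*

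*Proof.* Since $\|V^{-1}-V\|\le\frac14<\frac87-\frac78$, the eigenvalues of $V$ lie in $[\frac78,\frac87]$. Hence

$$\|V^2-I\|=\|V(V-V^{-1})\|\le\tfrac87\cdot\tfrac14=\tfrac27. \tag{2.6}$$

Put $Z=D_X^f$. Using $\|V\|\le\frac87\sqrt n\le\frac87n$ in Lemma 2.3, we get

$$\|Z\|\le\frac1{8n}\cdot\frac87\Big(n+\frac{64}{49}n+n\Big)=\frac{162}{343}<\frac12.$$

So both $d=\|Z\|^2$ and $\theta$ are at most $\frac14$. As $n\theta^2=\theta/4$, it follows that

$$\|\theta I-Z^2\|^2\le n\theta^2-2\theta d+d^2\le\theta\big(\tfrac14-d\big)+\tfrac14d\le\tfrac1{16}.$$

Together with (2.6), this gives $\|V^2-Z^2-(1-\theta)I\|\le\frac27+\frac14=\frac{15}{28}$.

The iterates $X^f,S^f$ after the feasibility step have the scaled forms $V\pm Z$. By Lemma 2.1 with $W=V$, $w=\frac78$ and $t=1-\theta$, they are positive definite, and $\delta_f=\delta(X^f,S^f;(1-\theta)\mu)$ satisfies

$$\delta_f^2\le\frac{(15/28)^2}{4(1-\theta)\left(\frac{49}{64}-\frac14\right)}=\frac{75}{539(1-\theta)}<\frac14. \tag{2.7}$$

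If $\delta_f\le\frac18$, the main iteration is complete. Otherwise a centering step is taken, and Lemma 2.2 applies. For $n=1$ the new proximity is zero. For $n\ge2$ we have $\theta\le\frac18$, so (2.7) gives $\delta_f^2\le\frac{600}{3773}<\frac4{25}$. The square of the new proximity is then at most

$$\frac{(4/25)^2}{2(1-4/25)}=\frac8{525}<\frac1{64}.$$

In both cases the centering loop stops. ∎

## 3. Complexity

Assume (1.1) and let $0<\varepsilon<M$; for $\varepsilon\ge M$ the starting point is already an $\varepsilon$-solution. The starting point is strictly $1$-feasible with $\delta=0$. By induction, Lemma 2.4 applies to every main iteration.

After $k$ main iterations we have $\nu=(1-\theta)^k\le e^{-k/(4n)}$, and both residual norms are at most $\nu M$. By (2.6) and the Cauchy–Schwarz inequality,

$$X\bullet S=\mu\operatorname{Tr}V^2\le\nu\zeta^2\big(n+\tfrac27\sqrt n\big)\le\nu M\,e^{2/(7\sqrt n)}.$$

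The stopping test is therefore met once $k\ge4n\log(M/\varepsilon)+\frac87\sqrt n$. A main iteration contains at most two inner iterations, so their total number is at most

$$2\Big\lceil4n\log\frac M\varepsilon+\frac87\sqrt n\Big\rceil\le8n\log\frac M\varepsilon+5\sqrt n.$$

The last term is at most $8n\log(M/\varepsilon)$ when $\log(M/\varepsilon)\ge5/(8\sqrt n)$. Since $\log2>\frac58$, we have proved the main result.

**Theorem 3.1.** *Let $(P)$ and $(D)$ have an optimal solution $(X^*,y^*,S^*)$ with zero duality gap and $X^*+S^*\preceq\zeta I$. For every $n\ge1$ and $0<\varepsilon<M$, the algorithm of Figure 1 is well defined and finds an $\varepsilon$-solution within $8n\log(M/\varepsilon)+5\sqrt n$ inner iterations. If $\log(M/\varepsilon)\ge5/(8\sqrt n)$, in particular if $\varepsilon\le M/2$, it needs at most*

$$16\,n\log\frac{\max\{n\zeta^2,\|r_b^0\|,\|R_c^0\|\}}{\varepsilon}$$

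*inner iterations.*

The last bound is stated in [7] without a condition on $\varepsilon$, but it is false when $\varepsilon$ is too close to $M$. Take $m=1$, $A_1=C=I$, $b_1=n$ and $\zeta=1$. The optimal solution $(I,1,0)$ satisfies (1.1), the initial residuals vanish, and $M=n$. All feasibility directions are zero, so $X=S=I$ until the first centering step. For $k\le\sqrt n/2$, the $k$-th update leaves $\mu\ge1-1/(8\sqrt n)$, and so

$$\delta(I,I;\mu)=\frac{\sqrt n\,(1-\mu)}{2\sqrt\mu}\le\frac1{16}\sqrt{\frac87}<\tau.$$

Thus more than $\sqrt n/2$ iterations are needed for every $\varepsilon<M$. The bound $16n\log(M/\varepsilon)$ consequently fails for $0<\log(M/\varepsilon)\le1/(32\sqrt n)$. Both the additive term and the condition on $\varepsilon$ in Theorem 3.1 are therefore necessary, up to constant factors.

The count in [7] ignores rounding and takes $X\bullet S=n\mu$ at the end of every main iteration. By Lemma 2.2, this equality does hold if one centering step is always performed, and the proof of Lemma 2.4 covers that version too. Its count is at most $2\lceil4n\log(M/\varepsilon)\rceil$ for all $0<\varepsilon<M$. This does not exceed $16n\log(M/\varepsilon)$ as soon as the latter is at least $2$, the cost of a single main iteration.

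The test of [7] for an unsuitable $\zeta$ also follows. By (2.7), if a feasibility step loses positive definiteness or gives $\delta_f\ge\frac12$, then no optimal solution satisfies (1.1).

## 4. Concluding Remarks

The iteration bound for the algorithm of [7] follows from one inequality for pairs $W\pm Z$ and one formula for the feasibility direction. The proof does not need the central paths of the perturbed problems, a separate positivity criterion, or an estimate for repeated centering steps. It also lowers the leading coefficient from $16$ to $8$.

We kept the parameters (1.6) in order to analyze exactly the algorithm of [7]. It would be of interest to see whether (2.5) permits larger values of $\theta$ in the methods without centering steps [3, 8, 11].
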